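# Trading Rounds for Pareto Fronts in String Diagrams of Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto fronts of an open parity game summarise it for all environments at once. With $N$ exits and largest priority $M$, a front has at most $(M+2)^{N-1}$ results. We determine how much communication a compositional solver can save if the component and its environment instead exchange $r$ rounds of requests and replies, with local computation free.

For all fixed $N\ge2$ and $r\ge1$, the optimal message length is $M^{(N-1)/r}$ up to factors polylogarithmic in $M$, provided that the number of entrances is polylogarithmic in $M$ and at least $4N^2\log M$. The lower bound is unconditional and holds for randomised protocols with arbitrary messages. The upper bound is attained by a deterministic protocol that sends only Pareto-optimal results, and it depends polynomially on the number of entrances.

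## 1 Introduction

*String diagrams of parity games* [20] build a parity game from *open parity games*, which are connected by wires running from exits to entrances. Watanabe [19] solves such diagrams by replacing each component with its *Pareto fronts*. For each entrance, the front lists the best guarantees that Player $\exists$ can give about the exit reached and the largest priority seen on the way. The size of a front is bounded in terms of the number $N$ of exits and the largest priority $M$ alone, but it can be of order $M^{N-1}$.

One may hope to avoid this cost by letting the environment ask only for what it needs. Pareto caching does this for Markov decision processes [21]. For parity games, Watanabe proposes lifting strategy improvement to string diagrams and comparing it with the Pareto-front algorithm [19, §6].

A small example shows why interaction looks promising. Let $D\subseteq\{1,\dots,n\}$. In the component, Player $\exists$ picks $x\in D$. Player $\forall$ then takes the first exit with priority $2x$ or the second with priority $2(n+1-x)$. The environment leads these exits back to the entrance with priorities $2y-1$ and $2(n+1-y)-1$. Player $\exists$ wins exactly when $y\in D$, so a summary valid for all environments needs $n$ bits. Yet if the environment first sends $y$, a reply of one bit suffices.

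We show that the worst-case saving is much smaller, and we find its exact exponent. Suppose that the component has $\ell$ entrances and $N\ge2$ exits. Let $s$ be the least message length with which $r$ rounds decide the winner. If $\ell\ge4N^2\log M$, then

$$
\frac{1}{576\,r^3}\Big(\frac{M}{12N}\Big)^{(N-1)/r}\;\le\; s\;\le\; O\big(N^3\ell^2\log^2M\big)\cdot(NM)^{(N-1)/r}.
$$

The upper bound holds for every $\ell\ge1$. Thus, for fixed $N$, one round costs $\Omega(M^{N-1})$ bits even though the environment speaks first, and $r$ rounds replace $M^{N-1}$ by its $r$-th root. The lower bound is informative only when $M>12N$. Both bounds concern communication, not running time.

*Contributions:*

- We prove the lower bound in §3 (Thm. 4). Its construction stores $r$ successive pointers in only $N-1$ priorities, whether or not $r$ divides $N-1$.
- We give a protocol with the matching exponent in §4 (Thm. 9). It exchanges partial Pareto fronts, selected by a voting argument.
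- We derive in §5 the number of rounds needed with short messages, with consequences for compositional strategy improvement.

### 1.1 Related Work

Open parity games were introduced in [20] and axiomatised by Piedeleu [17]. We take Pareto fronts and shortcut games from [19]. Related summaries appear in algorithms for bounded tree-width and DAG-width [3, 8, 15]. We know of no published trade-off between rounds and message length for these summaries.

Among upper bounds, the closest is the recent result of Jha and Chalasani [10]. They evaluate $d$ nested fixpoints over $n$ states with $O(n^2\log(nd+2))$ black-box queries, by repeatedly halving a list of candidates. Our protocol also eliminates candidates, an idea that in communication complexity goes back to Aho, Ullman and Yannakakis [1]. To reach the exact exponent, it must shrink the list by almost the full message length in every round, and the list must not depend on the entrances. Parys [16] states an $\Omega(n^2/\log n)$ query lower bound, which does not grow with the number of priorities.

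Assadi, Karpov and Zhang [2], building on Clarkson [5], solve linear programs with $n$ constraints in dimension $d$ using $O(dr)$ rounds and $n^{1/r}\operatorname{poly}(d,\log n)$ communication between two sites. They prove an $\Omega(n^{1/(2r)})$ lower bound for $r$ rounds in dimension two. Kozachinskiy and Vyalyi [13] apply communication complexity to a different question about parity games, the size of separating automata. Polynomial-time algorithms for parity games have recently been reported (see [6]). They read the whole game and do not affect our bounds.

We use several known ideas. The pointer-chasing bound follows Nisan and Wigderson [14]. Encoding successive pointers at successive scales of a number is familiar from lower bounds for selection [9]. Our certificates are progress measures [12] written as lists. Lem. 14 is a weak form of the existence of approximately stable committees [4, 11]. We include proofs of the versions that we need.

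## 2 Formal Problem Statement

The set of priorities is $\mathbb P=\{0,\dots,M\}$, where $M\ge2$ is even. Logarithms are binary.

### 2.1 Open Parity Games and Pareto Fronts

A *parity game* is played by Players $\exists$ and $\forall$ on a finite directed graph whose edges carry priorities. The owner of the current node chooses the next edge. Player $\exists$ wins an infinite play if the largest priority occurring infinitely often is even. From each node, one player has a positional winning strategy [7].

An *open parity game* (oPG) also has distinguished $\exists$-nodes called *entrances* and *exits*. Exits are sinks. The bidirectional sequential composition $\mathcal B\,;\mathcal A$ connects exits of each game to entrances of the other by edges of priority $0$, which we call *wires*.

The *sub-priority order* ranks priorities from the viewpoint of Player $\exists$:

$$M-1\prec\dots\prec3\prec1\prec0\prec2\prec\dots\prec M .$$

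The numerical maximum is monotone for this order [18]:

$$p\preceq q\quad\Longrightarrow\quad\max(p,p')\preceq\max(q,p').\tag{1}$$

**Definition 1 (result, Pareto front [19]).** Let $w$ be an entrance of an oPG $\mathcal A$. Consider an $\exists$-strategy that wins every play from $w$ that avoids the exits. Its *result* contains one pair $(o,p)$ for each exit $o$ reachable under the strategy. Here $p$ is the $\preceq$-least among the maximum priorities of the plays reaching $o$.

A result $\mathbf a$ is *at least as good as* $\mathbf a'$ if for each $(o,p)\in\mathbf a$ there is $(o,p')\in\mathbf a'$ with $p'\preceq p$. The *Pareto front* $\mathcal S(\mathcal A,w)$ is the set of maximal results.

We thus write the winning result $\{\top\}$ of [19] as the empty result, and the losing front $\{\{\bot\}\}$ as the empty front. Two results that agree on all exits but one are comparable. Hence a front over $N$ exits has at most $(M+2)^{N-1}$ elements.

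### 2.2 Cuts and Protocols

**Definition 2 (cut).** Let $\ell,N\ge1$. A *cut of type $(\ell,N)$* is a composition $\mathcal B\,;\mathcal A$ without exits, of the following form.

- The *component* $\mathcal A$ has a set $I$ of $\ell$ entrances and a set $O$ of $N$ exits, all wired to the *environment* $\mathcal B$.
- The environment has one further entrance $\iota$, where play starts.

We identify the two ends of each wire. So $\mathcal B$ has entrances $\{\iota\}\cup O$ and exits $I$.

The compositionality of Pareto fronts takes the following form for cuts.

**Proposition 3 (shortcut game [19, §5]).** Player $\exists$ wins $\mathcal B\,;\mathcal A$ from $\iota$ iff she wins the following game from $\iota$. A *step* from $v\in\{\iota\}\cup O$ consists of four choices:

1. Player $\exists$ picks $\mathbf b\in\mathcal S(\mathcal B,v)$.
2. Player $\forall$ picks $(w,p)\in\mathbf b$.
3. Player $\exists$ picks $\mathbf a\in\mathcal S(\mathcal A,w)$.
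4. Player $\forall$ picks $(o,p')\in\mathbf a$.

The step leads to $o$ and has priority $\max(p,p')$. A player with no available choice loses. Infinite plays are decided by the parity condition.

We give $\mathcal A$ to Alice and $\mathcal B$ to Bob. Both know $\ell$, $N$ and $M$, and both have unlimited computational power. A *round* is a request from Bob followed by a reply from Alice. After the last round, Bob announces the winner from $\iota$.

A protocol has *size* $s\ge1$ if each message is a string of $s$ bits. A *randomised* protocol may use shared randomness, and must be correct with probability at least $2/3$ on every cut.

> **Problem Statement:** Determine the least size of an $r$-round protocol that decides the winner of every cut of type $(\ell,N)$ with priorities in $\mathbb P$.

## 3 A Lower Bound for Arbitrary Protocols

**Theorem 4 (lower bound).** Let $N\ge2$ and $r\ge1$. Suppose that a randomised $r$-round protocol of size $s$ decides all cuts of type $(\ell,N)$.

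1. If $\ell\ge4N^2\log M$, then
$$s\ge\frac1{576\,r^3}\Big(\frac M{12N}\Big)^{(N-1)/r}.$$
2. If $0<\varepsilon<1$ and $\ell\ge4N(N/\varepsilon+r)$, then the same bound holds with $M^{1-\varepsilon}$ in place of $M$.

In the second statement, the number of wires is independent of $M$.

### 3.1 Pointer Chasing

Let $\lambda\ge1$ and $Z=\{0,1\}^\lambda$. In the *pointer-chasing problem*, Alice holds $x_0^*\in Z$ and functions $f_1,\dots,f_r\colon Z\to Z$. Bob holds $g_1,\dots,g_r\colon Z\to Z$. Their inputs determine

$$y_i^*=g_i(x_{i-1}^*),\qquad x_i^*=f_i(y_i^*)\qquad(1\le i\le r).$$

The *answer* is the first bit of $x_r^*$.

**Lemma 5 (after [14]).** Every randomised $r$-round protocol in which Bob announces the answer has size at least $2^\lambda/(288\,r^3)$.

The proof is in Appendix A.

**Definition 6 (claim).** A *claim* is a sequence $z=(x_0,y_1,x_1,\dots,y_r,x_r)$ of elements of $Z$.

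- It is an *A-claim* if $x_0=x_0^*$ and $x_i=f_i(y_i)$ for all $i\ge1$.
- It is a *B-claim* if $y_i=g_i(x_{i-1})$ for all $i\ge1$ and the first bit of $x_r$ is $1$.

Alice knows the A-claims and Bob knows the B-claims. Both sets are non-empty. The true sequence $z^*$ is always an A-claim, and it is a B-claim iff the answer is $1$.

### 3.2 The Claim Construction

In our game, Player $\exists$ repeatedly states a claim. A wire cannot remember a claim, but the parity condition can compare a number taken from one claim with a number taken from another. We use the $N$ exits for $N-1$ such comparisons, which together cover all the bits of $y_1,\dots,y_r$. A comparison detects a change in one direction only. We deal with the other direction by a checksum carried on the entrances.

Fix $\kappa\ge1$ with $r\lambda\le(N-1)\kappa$, and put $K=2^\kappa$. Given a claim $z$, append zeros to the string $y_1\cdots y_r$ until it has $(N-1)\kappa$ bits. Cut it into words of $\kappa$ bits. Reading each word with its most significant bit first gives numbers

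$$d_1(z),\dots,d_{N-1}(z)\in\{0,\dots,K-1\}.$$

For $0\le i\le r$, define $d_n^i(z)$ in the same way after replacing $y_{i+1},\dots,y_r$ by zeros. Thus $d_n^i$ arises from $d_n$ by clearing a fixed number of low-order bits, and it is a non-decreasing function of $d_n$. The *checksums* are

$$
\Phi_{m,i}(z)=\begin{cases}\sum_{n<m}d_n^i(z)+\big(K-1-d_m^i(z)\big)&\text{if }1\le m<N,\\[2pt] \sum_{n<N}d_n^i(z)&\text{if }m=N.\end{cases}
$$

Fix also an integer $R\ge2$ and a family $\mathcal X$ of functions $Z\to\{0,\dots,R-1\}$. We require it to be *separating*: whenever $x\ne x'$, some $\chi\in\mathcal X$ has $\chi(x)>\chi(x')$. The wires are

$$O=\{o_1,\dots,o_N\},\qquad I=\{1,\dots,N\}\times\{0,\dots,r\}\times\mathcal X .$$

For $w=(m,i,\chi)\in I$ and $1\le n<N$, put

$$\tau_w(z)=R\,\Phi_{m,i}(z)+\chi(x_i),\qquad\theta_n=2RNK+2K(N-1-n).$$

**Definition 7 (claim construction).** In the environment $\mathcal B$, Player $\exists$ moves from the entrance $o_m$, with priority $0$, to a $\forall$-node $(m,z)$ for a B-claim $z$ of her choice. Player $\forall$ then moves to any exit of the form $w=(m,i,\chi)$, with priority $2\tau_w(z)+1$. The entrance $\iota$ has the same moves as $o_1$.

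In the component $\mathcal A$, Player $\exists$ moves from the entrance $w=(m,i,\chi)$, with priority $0$, to a $\forall$-node $(w,z)$ for an A-claim $z$ of her choice. Player $\forall$ then has the following moves.

| Move | Target | Priority |
|---|---|---|
| stay | $o_m$ | $2\tau_w(z)+2$ |
| forward, if $m<N$ | $o_{m+1}$ | $\theta_m+2d_m(z)+2$ |
| back, for each $n<m$ | $o_n$ | $\theta_n+2d_n(z)+1$ |

Both oPGs are acyclic, and each party can build its own without communication.

Since $\Phi_{m,i}\le(N-1)(K-1)$, all priorities involving $\tau_w$ are at most $2RNK=\theta_{N-1}$. Call the interval $(\theta_n,\theta_n+2K]$ *band $n$*. The bands are disjoint, and bands of smaller index lie higher. Band $n$ is used exactly by the forward moves to $o_{n+1}$ and the back moves to $o_n$. All priorities are at most $3RNK$.

**Proposition 8 (correctness).** Player $\exists$ wins the cut of Def. 7 from $\iota$ iff the answer is $1$.

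*Proof.* We first classify plays. Let $m$ be the least index such that $o_m$ is visited infinitely often. There are two cases.

- **(S)** Eventually every move of Player $\forall$ in $\mathcal A$ is a stay move. The play then ends in a sequence of loops $o_m\to w\to o_m$. The non-zero priorities of such a loop are $2\tau_w(z)+1$ and $2\tau_w(z')+2$, for a B-claim $z$ and an A-claim $z'$.
- **(M)** Otherwise, infinitely many forward moves lead to $o_{m+1}$ and infinitely many back moves lead to $o_m$. Bands of index below $m$ are used finitely often. So the largest recurring priority lies in band $m$.

Suppose that the answer is $1$. Player $\exists$ always states $z^*$. In case (S), every loop has the even maximum $2\tau_w(z^*)+2$. In case (M), the largest recurring priority is $\theta_m+2d_m(z^*)+2$. She wins in both cases.

Suppose that the answer is $0$. We describe a strategy for Player $\forall$.

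At a node $(m,z)$ of $\mathcal B$, the B-claim $z$ differs from $z^*$. The first differing entry cannot be some $y_i$, since both sequences satisfy $y_i=g_i(x_{i-1})$. So it is some $x_i$, and the entries $y_1,\dots,y_i$ agree with those of $z^*$. Hence $\Phi_{m,i}(z)=\Phi_{m,i}(z^*)$. Player $\forall$ picks $\chi$ with $\chi(x_i)>\chi(x_i^*)$ and moves to $w=(m,i,\chi)$. This ensures

$$\tau_w(z)>\tau_w(z^*).\tag2$$

At a node $(w,z)$ of $\mathcal A$, with $w=(m,i,\chi)$, he uses the first applicable rule.

1. If $d_n(z)>d_n(z^*)$ for some $n<m$, he moves back to such an $o_n$.
2. If $m<N$ and $d_m(z)\le d_m(z^*)$, he moves forward.
3. Otherwise he stays.

Under this strategy, every odd priority used in band $n$ is at least $\theta_n+2d_n(z^*)+3$. Every even one is at most $\theta_n+2d_n(z^*)+2$. So he wins in case (M).

For case (S), we show that whenever rule 3 is used,

$$\tau_w(z)\le\tau_w(z^*).\tag3$$

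Rules 1 and 2 do not apply. So $d_n(z)\le d_n(z^*)$ for all $n<m$, and $d_m(z)>d_m(z^*)$ if $m<N$. Each summand of $\Phi_{m,i}(z)$ is therefore at most the corresponding summand of $\Phi_{m,i}(z^*)$. If one is smaller, then (3) follows from $0\le\chi<R$.

Otherwise $d_n^i(z)=d_n^i(z^*)$ for all $n\le\min(m,N-1)$. These words contain all of $y_1\cdots y_i$. This is clear for $m=N$. For $m<N$, the $m$-th words differ before clearing and agree afterwards, which forces $i\lambda<m\kappa$. Hence $y_1,\dots,y_i$ agree with the entries of $z^*$. Since $z$ is an A-claim, $x_i=x_i^*$, and (3) holds with equality.

By (2) and (3), every loop in case (S) has an odd maximum. So Player $\forall$ wins. ∎

*Proof of Thm. 4.* For statement 1, let $\rho=1$ and $M'=M$. For statement 2, let $\rho=\lceil\varepsilon\log M\rceil$ and $M'=M^{1-\varepsilon}$. Put $R=2^\rho$, so that $2\le R\le2M/M'$.

Let $\kappa$ be the largest integer with $3RN2^\kappa\le M$, and let $\lambda=\lfloor(N-1)\kappa/r\rfloor$. Then $2^\kappa>M/(6RN)\ge M'/(12N)$, and so

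$$2^\lambda>\frac12\Big(\frac{M'}{12N}\Big)^{(N-1)/r}.\tag4$$

If $\lambda\le0$, the claimed bound is below $1$. We may therefore assume $\lambda,\kappa\ge1$.

Cut the strings of $Z$ into $\lceil\lambda/\rho\rceil$ pieces of at most $\rho$ bits. For each piece, put two functions into $\mathcal X$: its value, and $R-1$ minus its value. This family is separating, and

$$|I|=2N(r+1)\lceil\lambda/\rho\rceil\le4Nr\lceil\lambda/\rho\rceil .$$

Since $r\lambda\le N\log M$, this is at most $4N^2\log M$ in statement 1 and at most $4N(N/\varepsilon+r)$ in statement 2. Adding unreachable wires gives a cut of type $(\ell,N)$ with priorities in $\mathbb P$.

By Prop. 8, the given protocol solves pointer chasing. The bound follows from Lem. 5 and (4). ∎

## 4 Solving Cuts with Partial Pareto Fronts

**Theorem 9 (upper bound).** For all $\ell,N,r\ge1$, there is a deterministic $r$-round protocol for cuts of type $(\ell,N)$ of size

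$$O\big(N^3\ell^2\log^2M\big)\cdot(NM)^{(N-1)/r},$$

with an absolute implied constant. Every message is a list of Pareto-optimal results of the sender's oPG, together with their entrances.

The parties maintain a list of possible proofs that Player $\forall$ wins, and they try to refute all of them. These proofs mention only the exits of $\mathcal A$, which keeps $\ell$ out of the exponent.

### 4.1 Certificates and Refutations

**Definition 10 (certificate).** A *certificate* $c$ consists of distinct exits $u_1,\dots,u_n\in O$, where $0\le n\le N$, and an even *gap* $\gamma_e\in\mathbb P$ between each $u_e$ and $u_{e+1}$. Its *domain* is $D_c=\{\iota,u_1,\dots,u_n\}$.

Let $\gamma(j,k)$ be the largest gap between $u_j$ and $u_k$, with $\gamma(j,j)=0$. The certificate *allows* exactly the following steps of priority $p$:

- from $\iota$ to any $u_k$, for every $p$;
- from $u_j$ to $u_k$ with $j<k$, if $p$ is odd or $p\le\gamma(j,k)$;
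- from $u_j$ to $u_k$ with $j\ge k$, if $p$ is odd and $p>\gamma(j,k)$.

For fixed endpoints, the allowed priorities are downward closed under $\preceq$. The number $H$ of certificates satisfies

$$H\le\sum_{n=0}^N\frac{N!}{(N-n)!}\,(M/2+1)^{N-1}\le3\,N!\,M^{N-1}\le3\,(NM)^{N-1}.\tag5$$

**Lemma 11.**

1. On every infinite path of steps allowed by a certificate, the largest recurring priority is odd.
2. Let $\Gamma$ be a directed multigraph on $W\subseteq O$ with priorities in $\mathbb P$, in which every cycle has an odd maximum. Then some certificate with domain $\{\iota\}\cup W$ allows all edges of $\Gamma$.

*Proof.* For statement 1, suppose that the largest recurring priority $p$ is even. Some step of priority $p$ recurs. It goes forward across a gap $\gamma_e\ge p$. The path must then cross this gap backwards infinitely often, each time with priority above $\gamma_e$. This is a contradiction.

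We prove statement 2 by induction on $|W|$. The case $|W|\le1$ is immediate. For $|W|\ge2$, let $q$ be least such that the edges of priority at most $q$ make $W$ strongly connected. If there is no such $q$, let $q=M+1$.

If $q\le M$, every edge of priority $p\ge q$ lies on a cycle with maximum $p$, so $p$ is odd. By minimality, some edge has priority exactly $q$. Hence in both cases $q$ is odd, and all even priorities of $\Gamma$ are at most $q-1$.

The edges of priority below $q$ do not make $W$ strongly connected. So $W$ splits into non-empty sets $W_1,W_2$ such that every edge from $W_2$ to $W_1$ has priority at least $q$. Take certificates for the two induced subgraphs, and lower every gap above $q-1$ to $q-1$. Their edges remain allowed, since no even priority exceeds $q-1$.

Now list $W_1$ before $W_2$, with gap $q-1$ between them. Edges from $W_1$ to $W_2$ have priority odd or at most $q-1$. Edges from $W_2$ to $W_1$ have odd priority above $q-1$. So all edges are allowed. ∎

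**Definition 12 (score, refutation).** Let $c$ be a certificate and $v\in D_c$. The *score* of a result $\mathbf a$ of $\mathcal A$ is the set

$$\operatorname{sc}_{c,v}(\mathbf a)=\{p\in\mathbb P\mid\text{for no }(o,p')\in\mathbf a\text{ does }c\text{ allow the step }v\to o\text{ of priority }\max(p,p')\}.$$

A *partial front* is a family $F=(F_w)_{w\in I}$ with $F_w\subseteq\mathcal S(\mathcal A,w)$. An *option* is a pair $(v,\mathbf b)$ with $\mathbf b\in\mathcal S(\mathcal B,v)$. The option *refutes $c$ using $F$* if $v\in D_c$ and, for every $(w,p)\in\mathbf b$, some $\mathbf a\in F_w$ has $p\in\operatorname{sc}_{c,v}(\mathbf a)$.

Informally, a refutation lets Player $\exists$ prevent every allowed step from $v$. By (1), each score is upward closed under the total order $\preceq$. Hence **scores are totally ordered by inclusion**.

**Lemma 13.**

1. If Player $\forall$ wins from $\iota$, some certificate is not refuted by any option using any partial front.
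2. If Player $\exists$ wins from $\iota$, there are a set $G^*$ of at most $N+1$ options and a partial front $F^*$ with all $|F^*_w|\le1$, such that every certificate is refuted by a member of $G^*$ using $F^*$.

*Proof.* We argue in the shortcut game of Prop. 3.

For statement 1, fix a positional winning $\forall$-strategy. Let $W$ be the set of exits reachable from $\iota$ under it. Let $\Gamma$ consist of the steps from $W$ that are consistent with it. Every cycle of $\Gamma$ has an odd maximum, since Player $\exists$ can reach the cycle and repeat it. Take the certificate $c$ given by Lem. 11(2).

Let $(v,\mathbf b)$ be an option with $v\in D_c$. The strategy answers it with some $(w,p)\in\mathbf b$. For every $\mathbf a\in\mathcal S(\mathcal A,w)$, the strategy then completes a step allowed by $c$. So $p\notin\operatorname{sc}_{c,v}(\mathbf a)$, and the option does not refute $c$.

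For statement 2, fix a positional winning $\exists$-strategy. It selects one result from each non-empty front of $\mathcal B$ and of $\mathcal A$. Let $G^*$ and $F^*$ be these selections.

Suppose that no member of $G^*$ refutes $c$ using $F^*$, and let $v\in D_c$. Either Player $\exists$ has no choice at $v$, or her selected result contains a pair $(w,p)$ such that $p$ lies in the score of no member of $F_w^*$. Player $\forall$ picks this pair. Then either Player $\exists$ has no choice at $w$, or Player $\forall$ can complete an allowed step, which ends in $D_c$. Playing in this way from $\iota$, he wins by Lem. 11(1). This is a contradiction. ∎

### 4.2 Selecting a Partial Front

Alice does not know which results a winning strategy uses. Nor does she know the priorities with which Bob's results reach her entrances. She therefore selects a small set that no single result can outscore on many certificates.

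Consider a finite non-empty set $X$ of *candidates* and a finite set $V$ of *voters*. Each voter gives each candidate a score in a totally ordered set. A voter *prefers $x$ to $Y\subseteq X$* if $x$ scores strictly higher than every member of $Y$.

**Lemma 14 (committee, cf. [4, 11]).** For every integer $t\ge1$, there is $Y\subseteq X$ with $|Y|\le t(1+\log|X|)$ such that each candidate is preferred to $Y$ by at most $2|V|/t$ voters.

*Proof.* Start with $Y=\emptyset$. Call a candidate *bad* if it violates the conclusion. Enlarging $Y$ creates no new bad candidates.

While bad candidates remain, draw $x,y_1,\dots,y_t$ independently and uniformly from them. By symmetry, a given voter prefers $x$ to $\{y_1,\dots,y_t\}$ with probability at most $1/(t+1)$. So we can fix $y_1,\dots,y_t$ such that the number of voters with this preference, averaged over $x$, is at most $|V|/t$. Add these candidates to $Y$.

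By Markov's inequality, at most half of the bad candidates remain bad. None remains after $\lfloor\log|X|\rfloor+1$ repetitions. ∎

### 4.3 The Protocol and Its Size

Put $t=\lfloor(N+1)(2\ell+1)H^{1/r}\rfloor+1$. In Alg. 1, Bob's first request is empty.

> **Algorithm 1** `exchangePartialFronts`
>
> **Input:** Alice holds $\mathcal A$ and Bob holds $\mathcal B$. **Output:** the winner from $\iota$.
>
> 1. Both parties let $U$ be the set of all certificates.
> 2. For $i=1,\dots,r$:
>    - (a) Let $n=|U|$ and $V=\{(c,v)\mid c\in U,\ v\in D_c\}$. The voter $(c,v)$ uses the score $\operatorname{sc}_{c,v}$.
>    - (b) For each $w\in I$, Alice selects $F_w\subseteq\mathcal S(\mathcal A,w)$ by Lem. 14, taking $F_w=\emptyset$ if the front is empty. She replies with $F$.
>    - (c) While some option refutes more than $n/t$ members of $U$ using $F$, Bob records it and deletes those members.
>    - (d) If $i<r$, Bob sends the options just recorded as his next request. Alice performs the same deletions.
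> 3. Bob announces Player $\exists$ if $U=\emptyset$, and Player $\forall$ otherwise.

*Proof of Thm. 9.* If Player $\forall$ wins, the certificate of Lem. 13(1) is never deleted. So the output is correct.

Suppose that Player $\exists$ wins, and take $G^*$ and $F^*$ from Lem. 13(2). Consider a certificate $c$ that survives step (c) of an iteration. Some $(v,\mathbf b)\in G^*$ refutes it using $F^*$. There are two cases.

- *This option also refutes $c$ using $F$.* Step (c) has ended, so each option refutes at most $n/t$ survivors. This case therefore accounts for at most $(N+1)n/t$ certificates.
- *It does not.* Then there are $(w,p)\in\mathbf b$ and $\mathbf a^*\in F_w^*$ such that $p$ lies in $\operatorname{sc}_{c,v}(\mathbf a^*)$ but in the score of no member of $F_w$. Scores are totally ordered, so the voter $(c,v)$ prefers $\mathbf a^*$ to $F_w$. There are at most $\ell$ pairs $(w,\mathbf a^*)$, and $|V|\le(N+1)n$. By Lem. 14, this case accounts for at most $2\ell(N+1)n/t$ certificates.

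Each iteration thus multiplies $|U|$ by at most $(N+1)(2\ell+1)/t<H^{-1/r}$. After $r$ iterations $|U|<1$, and the output is correct.

A reply lists $O(\ell tN\log M)$ results, grouped by entrance, each taking $O(N\log M)$ bits. A request lists fewer than $t$ options, each taking $O(\ell\log M+\log(N+1))$ bits. By (5), $t=O\big(N\ell\,(NM)^{(N-1)/r}\big)$. This gives the stated size. ∎

## 5 The Trade-off between Rounds and Size

**Corollary 15 (exact exponent).** Fix $N\ge2$, and let $M\to\infty$ with $4N^2\log M\le\ell\le(\log M)^{O(1)}$. The following hold for both deterministic and randomised protocols on cuts of type $(\ell,N)$.

1. For every fixed $r\ge1$, the least size of an $r$-round protocol lies between $\Omega(M^{(N-1)/r})$ and $M^{(N-1)/r}(\log M)^{O(1)}$.
2. If $\log s=\omega(\log\log M)$ and $\log s=o(\log M)$, the least number of rounds of a protocol of size $s$ is
$$(1+o(1))\,\frac{(N-1)\log M}{\log s}.$$
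3. If $s\le(\log M)^{O(1)}$, every protocol of size $s$ needs $\Omega(\log M/\log\log M)$ rounds.

*Proof.* Statement 1 combines Thms. 4 and 9.

Thm. 4 also gives

$$r\log(576\,r^3s)\ge(N-1)\log\big(M/(12N)\big).$$

Either $r\ge N\log M$, or the logarithm on the left is $\log s+O(\log\log M)$. In both cases we obtain statement 3 and the lower bound of statement 2.

By Thm. 9, size $s$ suffices once $(N-1)\log(NM)/r\le\log s-C\log\log M$, for a suitable constant $C$. This gives the upper bound of statement 2. ∎

**Remark 16 (iterative solvers).** Consider a compositional strategy improvement algorithm whose iterations each exchange a bounded number of messages across the cut, all of length polylogarithmic in $M$. By Cor. 15(3), it needs $\Omega(\log M/\log\log M)$ iterations on some cuts with two exits and $O(\log M)$ entrances. This holds whatever improvement rule it uses.

Thm. 4 also covers solvers that know $\mathcal B$ completely and access $\mathcal A$ through the loop construction of [19]. A query there names an entrance, assigns a priority or $\bot$ to each exit, and returns one bit. So $r$ batches of $q$ queries form a protocol of size $O(q(N\log M+\log\ell))$.

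**Remark 17 (entrances).** Some assumption on $\ell$ is necessary in Thm. 4. If $\ell=1$, every front of $\mathcal B$ has at most one result. Bob can then send all his fronts in $O(N\log M)$ bits, and Alice can reply with the winner. On the other hand, by Thm. 4(2), a sufficiently large constant $\ell$ brings the exponent arbitrarily close to $(N-1)/r$.

## 6 Conclusion

For a fixed number $N$ of exits and sufficiently many (but polylogarithmically many) entrances, $r$ rounds of interaction reduce the exponent of $M$ from $N-1$ to exactly $(N-1)/r$. Partial Pareto fronts attain this exponent. No other kind of message improves it, even with randomisation.

Three questions remain open. Our bounds differ by a factor $N^{O(N/r)}$ besides polynomial terms, so they do not settle the case of few priorities and many exits. They also leave the exponent undetermined when there are about as many entrances as exits. Finally, Alg. 1 enumerates all certificates and searches whole fronts, and we do not know whether its message size can be achieved with efficient local computation.

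## A Proof of Lem. 5

Choose $x_0^*$ and all function values independently and uniformly. By averaging, we may assume that the protocol is deterministic and is correct with probability at least $2/3$ on this distribution. Let $s$ be its size, and put $P=2^\lambda$ and $k=2r$.

Write the true sequence as $z_0,\dots,z_k$, and write $g_1,f_1,\dots,g_r,f_r$ as $h_1,\dots,h_k$. Then $z_n=h_n(z_{n-1})$, and the $n$-th message $\mu_n$ is sent by the holder of $h_n$. Let

$$Y_n=(\mu_1,\dots,\mu_n,\ z_0,\dots,z_{n-1}).$$

Fixing a value of $Y_n$ imposes separate conditions on the two inputs, so they remain independent given $Y_n$. Moreover, given $Y_n$, the pointer $z_n$ is a function of Alice's input for even $n$, and of Bob's input for odd $n$.

Let $\delta_n$ be the expected total variation distance between the law of $z_n$ given $Y_n$ and the uniform law. Then $\delta_0=0$. We show that

$$\delta_n\le\delta_{n-1}+\sqrt{ks/P}\qquad(1\le n\le k).\tag6$$

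Put $Y'=(Y_{n-1},\mu_n)$. Given $Y_{n-1}$, the pair $(h_n,\mu_n)$ depends only on the sender's input, and $z_{n-1}$ depends only on the other input. Hence, given $Y'$, the pointer $z_{n-1}$ is independent of $h_n$ and has the same law as it has given $Y_{n-1}$.

For $x\in Z$, let $\Delta(x)\in[0,1]$ be the distance from uniform of the law of $h_n(x)$ given $Y'$. Since $Y_n$ consists of $Y'$ and $z_{n-1}$,

$$\delta_n=\mathbb E[\Delta(z_{n-1})]\le\delta_{n-1}+\frac1P\sum_{x\in Z}\mathbb E[\Delta(x)].$$

Write $\mathrm I$ for mutual information in bits. Pinsker's inequality, Jensen's inequality and the independence of the values $h_n(x)$ give

$$\frac1P\sum_x\mathbb E[\Delta(x)]\le\sqrt{\frac1P\sum_x\mathrm I\big(h_n(x);Y'\big)}\le\sqrt{\frac{\mathrm I(h_n;Y')}P}.$$

The variable $Y'$ consists of the tuple $(z_0,\dots,z_{n-2})$, which is independent of $h_n$, and $ns$ further bits. So $\mathrm I(h_n;Y')\le ns\le ks$, which proves (6).

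Finally, given $Y_k$, Bob's announcement depends only on his input, while $z_k$ depends only on Alice's. He is therefore correct with probability at most $1/2+\delta_k$. By (6),

$$\frac16\le\delta_k\le k\sqrt{ks/P}.$$

Hence $s\ge P/(36k^3)=2^\lambda/(288\,r^3)$. ∎
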